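# Quasi-Polynomial Learning of Reward-Mixing MDPs with Many Latent Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic reinforcement learning in a reward-mixing Markov decision process, where one of $M$ reward models is drawn at the start of each episode and is *never revealed*. Without structural assumptions, the best known learners need a number of episodes exponential in the smaller of $M$ and the horizon. We give the Chained Elimination (ChainElim) algorithm, which finds an $\varepsilon$-optimal history-dependent policy from a *quasi-polynomial* number of episodes in the problem size, $1/\varepsilon$ and the inverse of the smallest mixing weight. It assumes no separation, rank or identifiability condition. A parity example rules out a polynomial bound. For uniform mixtures and inverse-polynomial accuracy, the sample complexity is therefore quasi-polynomial, whereas it is exponential when the context also affects the transitions.

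## 1 Introduction

This paper is about learning a near-optimal policy in a *reward-mixing Markov decision process* (RMMDP, Kwon et al., 2021b). The environment is tabular and episodic, with $S$ states, $A$ actions, horizon $H$ and $Z$ possible reward values. Before each episode, nature draws one of $M$ *contexts*. The context determines the reward distributions for the whole episode and has no effect on the transitions. The learner never sees it, so a good policy must use early rewards to choose later actions. We ask whether the number of episodes needed to find such a policy must grow exponentially with $M$.

**Latent transitions.** If the context also determines the transitions, the model is a latent MDP. Kwon et al. (2021a) show that learning it takes exponentially many episodes in $M$, already for uniform mixing weights. Kwon et al. (2024) give an upper bound that is also exponential in $M$. Polynomial bounds require further assumptions, such as contexts revealed in hindsight (Kwon et al., 2021a), separated contexts and long episodes (Chen et al., 2024), or observations that reveal the latent state (Liu et al., 2022).

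**Latent rewards, upper bounds.** Kwon et al. (2021b) learn RMMDPs with two contexts from polynomially many episodes. For general $M$, Kwon et al. (2023) match all reward moments up to order $d=\min(2M-1,H)$, at a cost of $\widetilde O(\varepsilon^{-2}(SA)^d\,\mathrm{poly}(H,Z)^d)$ episodes. The order becomes logarithmic when the reward probabilities lie on a fixed finite grid. Kwon et al. (2022) obtain a polynomial dependence on the number of actions for latent bandits, where an arm can be pulled repeatedly within an episode. An RMMDP need not allow such repetition.

**Latent rewards, lower bounds.** Kwon et al. (2023) also prove a lower bound of $(SA)^{\Omega(\sqrt M)}/\varepsilon^2$. It builds on a construction of Chen and Moitra (2019) and takes $\varepsilon$ exponentially small in $\sqrt M$. This leaves the dependence on $M$ at ordinary accuracy open. To our knowledge, no upper bound subexponential in $\min(M,H)$ was known, even for uniform weights and constant $\varepsilon$.

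We show that the dependence is quasi-polynomial (Table 1). Our algorithm explores with policies that chain together polylogarithmically many simple goals. Some goals collect a single reward, as in moment matching. Others follow a long stretch of the MDP along which contexts of the current estimate behave differently. The main technical result says that two models which are roughly described by the current estimate, and which agree closely under these policies, agree under every policy.

| Reference | Model | Condition | Episodes |
|---|---|---|---|
| Kwon et al. (2021a), lower bound | latent MDP | uniform weights | $(SA/M)^{\Omega(M)}$ |
| Kwon et al. (2021b) | RMMDP | $M=2$ | polynomial |
| Kwon et al. (2023) | RMMDP | none | $\widetilde O(\varepsilon^{-2}(SA)^d\,\mathrm{poly}(H,Z)^d)$ |
| Kwon et al. (2023), lower bound | RMMDP | exponentially small $\varepsilon$ | $(SA)^{\Omega(\sqrt M)}/\varepsilon^2$ |
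| Theorem 1, lower bound | RMMDP | uniform weights, $\varepsilon=1/4$ | $\Omega(A^{\log_2M})$ |
| **ChainElim (Theorem 3)** | RMMDP | weights at least $w$ | $\exp\big(\mathrm{polylog}(SAHZ/(w\varepsilon))\big)$ |

*Table 1: Episodes needed to find an $\varepsilon$-optimal policy with constant probability. Here $d=\min(2M-1,H)$.*

The analysis borrows several ideas. Analytic continuation in an erasure rate comes from population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017), and we combine it with the Soft-Bayes predictor (Orseau et al., 2017). We also use halving (Littlestone, 1988), isolation by random subsampling (Valiant and Vazirani, 1986) and minimum-distance selection (Yatracos, 1985). The overall plan is related to the partial identification of Wigderson and Yehudayoff (2016), which analyzes a sparse distribution through logarithmically many coordinates at a time.

Our contributions are the following.

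- We give the first quasi-polynomial sample complexity bound for RMMDPs with arbitrary reward distributions on a finite alphabet. The only condition is a lower bound $w$ on the mixing weights, which enters through $\log(1/w)$.
- The algorithm returns a model that is accurate in total variation under *every* history-dependent policy.
- For uniform weights, we obtain a separation: hidden rewards cost quasi-polynomially many episodes, while hidden transitions cost exponentially many.

## 2 Preliminaries

We write $[i]=\{1,\dots,i\}$. The notation $O(\cdot)$ hides only absolute constants.

**Reward-mixing MDP.** A *node* is a pair $(h,s)$ of a step $h\in[H+1]$ and a state. It is *terminal* if $h=H+1$. An *arm* is a triple $x=(h,s,a)$ with $h\le H$. Playing $x$ leads to a node of step $h+1$ drawn from $p(\cdot|x)$. Episodes start at a fixed *root* node; a random initial state costs one extra step.

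A *table* $\mu$ assigns to each arm a distribution $\mu(\cdot|x)$ on a known set $\mathcal Z\subset[0,1]$ of size $Z$. A *mixture* is a probability distribution on tables that gives weight at least $w$ to each table in its support. Its support therefore has size $M\le1/w$.

**Learning procedure.** The learner knows $S,A,H,\mathcal Z$ and $w$. It knows neither $p$ nor the true mixture $P^\star$. In each episode a hidden table $\mu\sim P^\star$ is drawn, and each arm $x$ that is played returns an independent reward from $\mu(\cdot|x)$. A policy may use the whole history and private randomness. It is *blind* if it ignores the rewards. It is $\varepsilon$-optimal if its expected total reward is within $\varepsilon$ of the best policy's.

**Paths and distances.** A *path* $\sigma$ is a sequence of consecutive arms followed by an end node, with all transitions of positive probability. We write $\mu^\sigma$ for the product law of the rewards along $\sigma$, and $\mu^\pi$ for the law of the trajectory of a policy $\pi$. For a finitely supported real function $\Delta$ on tables, let
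$$\Delta^\sigma=\sum_\mu\Delta(\mu)\mu^\sigma,\qquad \Delta^\pi=\sum_\mu\Delta(\mu)\mu^\pi .$$
The path of a blind policy is independent of the table, so
$$\|\Delta^\pi\|_1=\mathbb E_{\sigma\sim\pi}\|\Delta^\sigma\|_1\qquad\text{for blind }\pi. \tag{1}$$
We compare tables through squared Hellinger distances:
$$d_x(\mu,\nu)=\sum_z\Big(\sqrt{\mu(z|x)}-\sqrt{\nu(z|x)}\Big)^2\le2,\qquad d_\sigma=\sum_{x\in\sigma}d_x .$$
Both $\sqrt{d_x}$ and $\sqrt{d_\sigma}$ satisfy the triangle inequality.

**A lower bound.** The next statement shows that we cannot hope for a polynomial bound. It places the standard parity example (see Chen and Moitra, 2019) in a lock like that of Kwon et al. (2023). Appendix A contains the proof.

**Theorem 1.** *Let $A\ge2$, $d\geq 1$, $M=2^d$, $H=d+1$ and $S=1$. A learner that finds a $1/4$-optimal policy with probability at least $1/2$ in every RMMDP with binary rewards and $M$ equally likely contexts needs at least $A^{\log_2M}/4-1$ episodes.*

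## 3 Chained Elimination (ChainElim)

ChainElim first estimates the transitions. It then learns the rewards one step at a time, using a model that is accurate for $h-1$ steps to choose the exploration policies for $h$ steps. Algorithm 1 gives the outline, and the subsections define its parts.

> **Algorithm 1: ChainElim**
>
> **Input:** $w$ and $\varepsilon,\delta\in(0,1/2]$.
>
> 1. Compute $\hat p$, and censor all later episodes (Section 3.1).
> 2. Let $\mathcal V_0$ be the net $\mathcal N$ of mixtures (Section 3.3).
> 3. For $h=1,\dots,H$:
>    - Pick any $Q\in\mathcal V_{h-1}$ and let $\mathcal L$ be its support.
>    - Build from $\mathcal L$ the goals that lie within the first $h$ steps (Section 3.2).
>    - For every chain $c$ from the root with at most $L^{C_0}$ goals, run $\pi_c$ for $\lceil\eta^{-3}\rceil$ episodes.
>    - Let $\mathcal V_h$ contain the members of $\mathcal V_{h-1}$ that fit these episodes. Stop if there are none.
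> 4. Return the model $(\hat p,Q)$ for any $Q\in\mathcal V_H$, and an optimal policy for it.

**Additional notation.** We set
$$L=\Big\lceil L_0+2\log\frac{SAHZ}{w\varepsilon\delta}\Big\rceil,\qquad k=L^2,\qquad\eta=\exp(-L^{C_0+5}).$$
The integer $C_0$ is an absolute constant fixed at the end of Section 4.2, and $L_0$ is a sufficiently large absolute constant. We use inequalities such as $O(L^3)\le L^4$ without comment. The numbers of nodes and arms, and $2/w$, are all at most $e^L$.

### 3.1 Reduction to known transitions

The transitions do not depend on the context, so standard methods estimate them (Appendix B).

**Lemma 2.** *From $\mathrm{poly}(e^L/\eta)$ episodes one can compute $\hat p$ such that, with probability at least $1-\delta/2$, replacing $p$ by $\hat p$ changes the trajectory law of every policy by at most $\eta$ in $\ell_1$.*

We now remove nodes that are hard to reach. The root is *kept*. A later node is kept if, under $\hat p$, some policy reaches it through kept nodes with probability at least $e^{-L}$. To *censor* an episode, we replace everything from the first node that is not kept by a new absorbing state $\dagger$, where all tables give the same fixed reward. The learner can do this while it plays. Under $\hat p$, every policy is censored with probability at most $SHe^{-L}$.

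The censored process under $\hat p$ is an RMMDP with known transitions, whose nodes are the kept nodes and the nodes $(h,\dagger)$. From now on, paths and the laws $\mu^\pi$ refer to this *censored model*.

### 3.2 Goals and chains

Fix a list $\mathcal L$ of at most $e^L$ tables. For a tuple $J=((\nu_i,\nu_i'))_{i\in[k]}$ of pairs from $\mathcal L$, let $g_J(x)$ be the median (the $\lceil k/2\rceil$-th smallest) of the numbers $d_x(\nu_i,\nu_i')$.

A *goal* $\gamma$ is a nonempty set of paths from a node $u$ to a later node $v$, of one of three kinds:

- a *move* contains all paths from $u$ to $v$;
- a *pull* contains a single one-step path;
- a *split* contains the paths $\sigma$ from $u$ to $v$ with $\sum_{x\in\sigma}g_J(x)\ge L^{21}$, for a fixed $J$.

There are $e^{O(L^3)}$ goals. A path *achieves* $\gamma$ if one of its contiguous subpaths belongs to $\gamma$. Let $\pi_\gamma$ be a blind policy from $u$ that maximizes the probability of achieving $\gamma$, and let $\beta(\gamma)>0$ be this probability.

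A *chain* $c$ is a possibly empty sequence of goals, each starting where the previous one ends. The blind policy $\pi_c$ runs the policies $\pi_\gamma$ in order, and plays a fixed action after a failure or after the last goal. It achieves all goals of $c$ with probability $\beta(c)=\prod_{\gamma\in c}\beta(\gamma)$. By the Markov property, no blind policy from the same node does better.

### 3.3 Elimination and number of episodes

A mixture is described by $e^{O(L)}$ numbers in $[0,1]$, and its trajectory laws are $e^{O(L)}$-Lipschitz in these numbers. Hence there is a set $\mathcal N$ of mixtures, with $\log|\mathcal N|\le e^{O(L)}\log(1/\eta)$, such that every mixture is within $\eta$ in $\ell_1$ of one member under all policies.

In phase $h$ we keep only the first $h$ steps of each episode. The *comparison events* of a policy $\pi$ are the sets $\{\tau:P_1^\pi(\tau)>P_2^\pi(\tau)\}$ for $P_1,P_2\in\mathcal N$. A mixture *fits* if, for every policy $\pi_c$ of the phase, its probability of each comparison event is within $3\eta$ of the observed frequency. If $P_1,P_2\in\mathcal N$ both fit, then
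$$\|P_1^{\pi_c}-P_2^{\pi_c}\|_1\le12\eta. \tag{2}$$
Each phase uses $\exp(O(L^{C_0+3}))$ chains, so the algorithm plays at most $\exp(L^{C_0+7})$ episodes.

## 4 Theoretical Analysis of ChainElim

Our main result is the following.

**Theorem 3 (sample complexity of ChainElim).** *There is an absolute constant $C$ such that ChainElim plays at most*
$$\exp\Big(C\log^C\frac{SAHZ}{w\varepsilon\delta}\Big)$$
*episodes. In every RMMDP whose mixing weights are at least $w$, the following holds with probability at least $1-\delta$. Under every policy, the trajectory law of the returned model is within $\varepsilon/H$ in $\ell_1$ of the true law. In particular, the returned policy is $\varepsilon$-optimal.*

**Remark 1.** The tables need not be identifiable, and the algorithm does not try to recover them. They may be arbitrarily close to one another, and reward probabilities may be zero.

**Remark 2.** The guarantee is statistical, since ChainElim enumerates a net of models. The constant $C$ is large, and we have not optimized it.

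Theorems 1 and 3 together determine the form of the sample complexity for balanced mixtures.

**Corollary 3.1.** *Consider all RMMDPs with $S,A,H,Z,1/w\le m$, and any $\varepsilon\in[1/m,1/4]$. For large $m$, the minimax number of episodes needed to find an $\varepsilon$-optimal policy with probability $3/4$ lies between $\exp(\Omega(\log^2m))$ and $\exp(\log^{O(1)}m)$.*

### 4.1 Proof of Theorem 3

We begin with two elementary facts.

**Lemma 4.**

*(a) Let $U,U'$ be finite sets of tables with $d_\sigma(\mu,\nu)\ge D$ for all $\mu\in U$ and $\nu\in U'$. There is an event $E$ such that $\mu^\sigma(E^c)$ and $\nu^\sigma(E)$ are at most $|U||U'|e^{-D/2}$ for all $\mu\in U$ and $\nu\in U'$.*

*(b) Let $Y_x\ge0$ be finitely many random variables, and let $y_x\ge0$ satisfy $\Pr[Y_x\ge y_x]\ge\alpha$. Then $\Pr[\sum_xY_x\ge\frac\alpha2\sum_xy_x]\ge\alpha/2$.*

*Proof.* For (a), take $E=\{\sum_{\mu\in U}\mu^\sigma\ge\sum_{\nu\in U'}\nu^\sigma\}$. The sum of all the errors is
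$$\sum_z\min\Big(\sum_\mu\mu^\sigma(z),\sum_\nu\nu^\sigma(z)\Big)\le\sum_{\mu,\nu}\sum_z\sqrt{\mu^\sigma(z)\nu^\sigma(z)}=\sum_{\mu,\nu}\prod_{x\in\sigma}\Big(1-\frac{d_x(\mu,\nu)}2\Big),$$
which gives the bound. For (b), we may assume $\sum_x y_x>0$. The variable $\sum_xy_x\mathbf 1\{Y_x\ge y_x\}/\sum_xy_x$ lies in $[0,1]$ and has mean at least $\alpha$. So it is at least $\alpha/2$ with probability at least $\alpha/2$. ∎

Given sets of tables $\mathcal M$ and $\mathcal L$, call a path $\sigma$ *covered* if for every $\mu\in\mathcal M$ some $\nu\in\mathcal L$ has $d_\sigma(\mu,\nu)\le L^2$. The table $\nu$ may depend on $\sigma$. Subpaths of a covered path are covered. The next proposition, proved in Section 4.2, turns this coarse description into an accurate one.

**Proposition 5 (chains suffice).** *Truncate the censored model at any horizon, and let $|\mathcal M|,|\mathcal L|\le e^L$. Suppose that every blind policy from the root produces an uncovered path with probability at most $e^{-L^6}$. Let $\Delta:\mathcal M\to\mathbb R$ satisfy $\sum_\mu|\Delta(\mu)|\le2$. If $\|\Delta^{\pi_c}\|_1\le12\eta$ for all chains $c$ from the root with at most $L^{C_0}$ goals, then $\|\Delta^\pi\|_1\le e^{-L^7}$ for every policy $\pi$.*

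*Proof of Theorem 3.* Section 3.3 bounds the number of episodes. Let $P\in\mathcal N$ be within $\eta$ of $P^\star$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the conclusion of Lemma 2 holds and all observed frequencies are within $\eta$ of their means. Then $P$ fits in every phase.

We show by induction on $h$ that any two members of $\mathcal V_h$ are within $e^{-L^7}$ on the first $h$ steps, under every policy. This is trivial for $h=0$. Let $P_1,P_2\in\mathcal V_h$, and let $Q$ and $\mathcal L$ be the choices made in phase $h$.

Suppose that, on an $h$-step path $\sigma$, some table of $P_1$ is at distance more than $L^2$ from all of $\mathcal L$. On the first $h-1$ steps $\sigma'$, these distances are at least $L^2-2$. Lemma 4(a) then gives an event $E$ with $P_1^{\sigma'}(E)-Q^{\sigma'}(E)\ge w/2$. Since $P_1,Q\in\mathcal V_{h-1}$, the induction hypothesis and (1) show that a blind policy produces such a path with probability at most $2e^{-L^7}/w$. The same holds for $P_2$.

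Let $\mathcal M$ be the union of the supports of $P_1$ and $P_2$. A path is uncovered with probability at most $4e^{-L^7}/w\le e^{-L^6}$. By (2), Proposition 5 applies to $\Delta=P_1-P_2$, which completes the induction.

Finally, the returned mixture is within $e^{-L^7}+\eta$ of $P^\star$ in the censored model. Undoing the censoring adds at most $2SHe^{-L}$, and replacing $\hat p$ by $p$ adds at most $\eta$. The total is at most $\varepsilon/H$. The value of each policy is then correct to within $\varepsilon/2$. ∎

### 4.2 Proof of Proposition 5

Write $n=|\mathcal M|$, and keep the letter $H$ for the truncated horizon.

The plan is to expand the trajectory law of an arbitrary policy around a central table. While almost all tables stay close to the center, terms of high degree are small. Once the tables spread out, the terms of low degree leave gaps in which we insert a split that tells many tables apart. In both cases a potential decreases. For the split to gain more than the expansion costs, we first weaken the arbitrary policy by erasing most of its rewards.

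For $\rho\in(0,1]$, let $\mu_\rho$ be the table that returns a reward from $\mu$ with probability $\rho$ and a new symbol $\bot$ otherwise. Define
$$N^\rho(\Delta)=\max_\pi\Big\|\sum_\mu\Delta(\mu)\mu_\rho^\pi\Big\|_1 .$$
This is nondecreasing in $\rho$, because a policy can erase rewards itself. We will twice use the inequality
$$|a+\zeta|\le\frac{a^2+|a+\zeta|^2}{2a}=a+\operatorname{Re}\zeta+\frac{|\zeta|^2}{2a}\qquad(a>0,\ \zeta\in\mathbb C). \tag{3}$$

**Lemma 6 (erasures).** *There is an absolute constant $c_0\in(0,1)$ such that, for all $\rho\in(0,1]$ and all $\Delta$ with $\sum_\mu|\Delta(\mu)|\le2$,*
$$\frac{N^\rho(\Delta)}{2n}\le\Big(\frac{N^{35\rho/36}(\Delta)}{2n}\Big)^{c_0}.$$

*Proof.* Fix $\pi$, and write $\mu$ for $\mu_\rho$. Along a trajectory we maintain weights $W_\mu$, initially $1/n$. At arm $x$ let $q=\sum_\mu W_\mu\mu(\cdot|x)$. After outcome $z$, multiply $W_\mu$ by $(\mu(z|x)+q(z))/(2q(z))$. The weights stay positive and sum to one. Outcomes with $q(z)=0$ are impossible under every table, and we ignore them.

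For $t\in\mathbb C$, define $G_\mu^t$ by the product formula for $\mu^\pi$, with each reward probability $\mu(z|x)$ replaced by $(1-t)q(z)+t\mu(z|x)$. We claim that
$$\|G_\mu^t\|_1\le n\qquad\text{if }|t-1|\le1/18. \tag{4}$$
Consider one step. Put $\zeta=t-1$, $m=(\mu+q)/2$ and $y=(\mu-q)/(\mu+q)\in[-1,1]$, where $m$ and $y$ are functions of $z$. The step contributes the factor $m(1+y+2\zeta y)$ to $G_\mu^t$ and the factor $1-y$ to $1/W_\mu$. We have
$$|1+y+2\zeta y|\le1+y+2y\operatorname{Re}\zeta+8|\zeta|y^2 .$$
This follows from the triangle inequality if $|y|\ge1/2$, and from (3) otherwise. Multiplying by $1-y\in[0,2]$ gives
$$(1-y)\,|1+y+2\zeta y|\le1+2y\operatorname{Re}\zeta-(1-18|\zeta|)y^2\le1+2y\operatorname{Re}\zeta .$$
Since $\sum_zm=1$ and $\sum_zmy=0$, the sum of $|G_\mu^t|/W_\mu$ over histories does not increase from one step to the next. It starts at $n$, and $W_\mu\le1$. This proves (4).

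Now let
$$f(t)=\frac1{2n}\sum_\tau\operatorname{sign}\Big(\sum_\mu\Delta(\mu)G^1_\mu(\tau)\Big)\sum_\mu\Delta(\mu)G_\mu^t(\tau).$$
This polynomial has modulus at most one on the disc in (4).

For real $t\in(0,1)$, the law $G_\mu^t$ can be generated from the environment with retention rate $t\rho$ without knowing $\mu$. It suffices to replace each $\bot$, with probability $(1-t)/(1-t\rho)$, by a draw from $q$, and to feed the resulting history to $\pi$. By data processing, $|f|\le N^{35\rho/36}(\Delta)/(2n)$ on the segment $[17/18,35/36]$.

The two-constants theorem (Ransford, 1995, Section 4.3) says that a holomorphic function bounded by $1$ on this disc and by $b\le1$ on this segment is bounded by $b^{c_0}$ at the center. Here $c_0$ is the harmonic measure of the segment in the slit disc, seen from the center. Applying it to $f(1)$ and maximizing over $\pi$ proves the lemma. ∎

Next we show that splits, although built from $\mathcal L$, also separate the tables of $\mathcal M$. A *library* contains an independent random path $\xi_\gamma$ for each goal $\gamma$, drawn from the law of the path of $\pi_\gamma$ conditioned on success. For a chain $c$, let $\xi_c$ be the concatenation of its library paths.

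A *hybrid* of a path $\sigma$ is obtained by choosing at most $k$ goals that $\sigma$ achieves on disjoint sets of steps, and replacing those subpaths by their library paths. We call $\sigma$ *regular* if all its hybrids are covered. Subpaths of a regular path are regular.

**Lemma 7 (most paths are regular).** *Let $\sigma$ be generated by a blind policy $\pi$ from any node $u$, independently of the library. Then $\Pr[\sigma\text{ is not regular}]\le e^{-L^5}$.*

*Proof.* From the state $\dagger$ all distances vanish, so assume that $u$ is kept. Fix at most $k$ goals on disjoint sets of steps.

Consider the blind policy $\pi'$ that follows $\pi$ on a virtual history, except that at the start node of each fixed goal $\gamma$ it runs $\pi_\gamma$. If $\pi_\gamma$ succeeds, then $\pi'$ appends to the virtual history a simulated segment of $\pi$, conditioned on achieving $\gamma$, and resumes. In all other cases it continues arbitrarily.

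The probability of a real segment $\xi\in\gamma$ together with a virtual segment $\sigma_0\in\gamma$ is
$$\beta(\gamma)\Pr[\xi_\gamma=\xi]\,\frac{\Pr_\pi[\sigma_0\mid\text{past}]}{\Pr_\pi[\gamma\mid\text{past}]}\ \ge\ \Pr[\xi_\gamma=\xi]\,\Pr\nolimits_\pi[\sigma_0\mid\text{past}],$$
because $\beta(\gamma)$ is the largest possible success probability. Hence the probability that $\sigma$ achieves the fixed goals and has an uncovered hybrid for them is at most the probability that $\pi'$ produces an uncovered path.

A blind policy can first reach $u$ with probability at least $e^{-L}$, so the latter probability is at most $e^Le^{-L^6}$. A union bound over the $e^{O(L^5)}$ sets of goals finishes the proof. ∎

**Lemma 8 (separation).** *Let $\sigma$ be regular, and let $\mu,\mu'\in\mathcal M$ satisfy $d_\sigma(\mu,\mu')\ge L^{25}$. Then $\sigma$ achieves a split $\gamma$ with $d_{\xi_\gamma}(\mu,\mu')\ge L^{20}$.*

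*Proof.* Suppose not. Since each step adds at most $2$ to the distance, $\sigma$ contains $k$ disjoint blocks $B$ with $d_B(\mu,\mu')\ge L^{22}$. Start with $V=V'=\mathcal L$. For each block we choose either the block itself or a library path to replace it. We then delete from $V$ the tables at distance more than $L^2$ from $\mu$ on the chosen piece, and likewise from $V'$ for $\mu'$.

We show that each block can delete a $1/16$ fraction of the pairs in $V\times V'$. If $B$ itself does so, we keep it.

Otherwise, let $(\nu,\nu')$ be uniform on $V\times V'$, let $Y_x=d_x(\nu,\nu')$, and let $\mathcal G$ be the event that $B$ would not delete this pair. Put
$$e_x=\mathbb E\big[\mathbf 1_{\mathcal G}\,\big(d_x(\mu,\nu)+d_x(\mu',\nu')\big)\big],\qquad\text{so that}\qquad\sum_{x\in B}e_x\le2L^2 .$$
Since $\Pr[\mathcal G]\ge15/16$, Markov's inequality and the triangle inequality give
$$\Pr\big[Y_x\ge d_x(\mu,\mu')/3-16e_x\big]\ge7/8. \tag{5}$$
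There is a tuple $J$ of $k$ pairs such that, for every arm $x$ of the MDP,
$$\Pr[Y_x\le g_J(x)]\ge1/4\qquad\text{and}\qquad\Pr[Y_x\ge g_J(x)]\ge1/4. \tag{6}$$
Indeed, by Hoeffding's inequality, $k$ independent draws of $(\nu,\nu')$ violate (6) at a given arm with probability at most $2e^{-k/8}$, and there are at most $e^L$ arms.

By (5) and the first half of (6), $g_J(x)\ge d_x(\mu,\mu')/3-16e_x$. Therefore
$$\sum_{x\in B}g_J(x)\ge L^{22}/3-32L^2\ge L^{21}.$$
So $B$ belongs to the split $\gamma$ defined by its endpoints and $J$.

The library path $\xi_\gamma$ belongs to the same split. By Lemma 4(b) and the second half of (6), at least $1/8$ of the pairs have $d_{\xi_\gamma}(\nu,\nu')\ge L^{21}/8$. On the other hand, a pair that $\xi_\gamma$ does not delete has $d_{\xi_\gamma}(\nu,\nu')\le3(L^{20}+2L^2)<L^{21}/8$. Replacing $B$ by $\xi_\gamma$ thus deletes at least $1/8$ of the pairs.

Since $e^{2L}(15/16)^k<1$, one of $V,V'$ becomes empty. The resulting hybrid is not covered, which contradicts regularity. ∎

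Set $\theta=L^{-15}$. Given a distribution $\lambda$ on $\mathcal M$, write $\|\psi\|_\theta=(\mathbb E_{\mu\sim\lambda}|\psi(\mu)|^\theta)^{1/\theta}$. For bounded $\psi$, this quantity is very small as soon as $\psi$ nearly vanishes on a noticeable fraction of the tables.

**Lemma 9 (partition of unity).** *Let $\Xi$ be a set of paths. Suppose that, with probability at least $L^{-7}$ over independent $\mu,\mu'\sim\lambda$, some $\xi\in\Xi$ has $d_\xi(\mu,\mu')\ge L^{20}$. Then there are at most $n$ functions $\psi_1,\psi_2,\dots$ on $\mathcal M$, each of the form $\nu\mapsto\nu^\xi(E)$ with $\xi\in\Xi$, such that*
$$\sum_{i\ge0}\|\psi_i\|_\theta\le e^{-L^4},\qquad\text{where }\psi_0=1-\sum_{i\ge1}\psi_i .$$

*Proof.* Let $\mathcal E$ be the set of $\mu\in\mathcal M$ for which there is $\xi(\mu)\in\Xi$ such that the ball $\{\nu:\sqrt{d_{\xi(\mu)}(\mu,\nu)}<L^{10}/2\}$ has $\lambda$-measure at most $1/2$. The two balls of a separated pair are disjoint, so one member of the pair lies in $\mathcal E$. Hence $\lambda(\mathcal E)\ge L^{-7}/2$.

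For $\mu\in\mathcal E$, let
$$U_j(\mu)=\Big\{\nu\in\mathcal M:\sqrt{d_{\xi(\mu)}(\mu,\nu)}\le jL^8\Big\}.$$
Draw $j$ and $s$ independently and uniformly from $\{0,\dots,2L\}$. Form $\mathcal E'$ by keeping each member of $\mathcal E$ independently with probability $2^{-s}$. Call $\nu$ *isolated* if exactly one $\mu\in\mathcal E'$ has $\nu\in U_{j+1}(\mu)$, and this $\mu$ also has $\nu\in U_j(\mu)$.

Fix $\nu\in\mathcal E$, and let $n_j$ count the $\mu\in\mathcal E$ with $\nu\in U_j(\mu)$. These counts are nondecreasing and lie between $1$ and $n$, so some $j\le\log_2n$ has $n_{j+1}\le2n_j$. For this $j$ and the $s$ with $4n_j\le2^s<8n_j$, the table $\nu$ is isolated with probability at least $n_j2^{-s}(1-2n_j2^{-s})\ge1/16$. We can therefore fix $j$ and $\mathcal E'$ so that the isolated tables have measure at least
$$\frac{\lambda(\mathcal E)}{16(2L+1)^2}\ge L^{-10}.$$

For each $\mu\in\mathcal E'$, apply Lemma 4(a) on $\xi(\mu)$ to $U_j(\mu)$ and $\mathcal M\setminus U_{j+1}(\mu)$. It gives a function of the required form that is within $n^2e^{-L^{16}/2}$ of $1$ on the first set and of $0$ on the second. Take these functions as the $\psi_i$ for $i\geq 1$.

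The second set has measure at least $1/2$, since $(j+1)L^8<L^{10}/2$. On isolated tables, $|\psi_0|\le n^3e^{-L^{16}/2}$. So every $\psi_i$, including $\psi_0$, has modulus at most $n$ everywhere and at most $e^{-1/\theta}$ on a set of measure at least $L^{-10}$. Consequently,
$$\|\psi_i\|_\theta\le n\,(1-L^{-10}/2)^{1/\theta}\le ne^{-L^5/2}.$$
Summing over $i$ proves the lemma. ∎

We can now state the recursion. Let $\rho$ be the largest power of $35/36$ that is at most $L^{-28}$, and write $\tilde\mu=\mu_\rho$. Let $N_u$ be the version of $N^\rho$ for policies started at the node $u$. Define
$$\Phi(\Delta)=\Big(\sum_\mu|\Delta(\mu)|^\theta\Big)^{1/\theta},\qquad T_{u,r}(\Delta)=\sum_c\beta(c)\,\mathbb E\|\Delta^{\xi_c}\|_1 .$$
The last sum is over the chains from $u$ with at most $r(2k+1)$ goals. The empty chain contributes $|\sum_\mu\Delta(\mu)|$. Both $N_u$ and $T_{u,r}$ are seminorms, and they coincide when $u$ is terminal.

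**Lemma 10 (recursion).** *For every integer $r\ge0$, every node $u$ and every $\Delta:\mathcal M\to\mathbb R$,*
$$N_u(\Delta)\le2^{-r}\Phi(\Delta)+e^{rL^4}T_{u,r}(\Delta).$$

*Proof.* For $r=0$, use $N_u(\Delta)\le\sum_\mu|\Delta(\mu)|\le\Phi(\Delta)$. Assume the claim for $r$. To prove it for $r+1$, we may suppose that $u$ is not terminal and $\Delta\ne0$. Fix a policy $\pi$ attaining $N_u(\Delta)$, and let $\lambda\propto|\Delta|^\theta$. For pointwise products we then have
$$\Phi(\Delta\psi)=\Phi(\Delta)\,\|\psi\|_\theta .$$

*Step 1: the center.* For an arm $x$, let $R_x(\mu)$ be the smallest radius of a closed $\sqrt{d_x}$-ball around $\mu$ with $\lambda$-measure greater than $1/2$. Define a table $q$ by letting $q(\cdot|x)$ be the law at $x$ of a member of $\mathcal M$ that minimizes $R_x$.

Any two such balls intersect, so $\sqrt{d_x(\mu,q)}\le2R_x(\mu)$. Thus $d_x(\mu,\mu')\ge d_x(\mu,q)/4$ with probability at least $1/2$ over $\mu'\sim\lambda$. By Lemma 4(b), for every path $\sigma$ and every $\mu\in\mathcal M$,
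$$\lambda\{\mu':d_\sigma(\mu,\mu')\ge d_\sigma(\mu,q)/16\}\ge1/4. \tag{7}$$

*Step 2: the expansion.* Consider a history $\omega=(x_1,z_1,\dots,x_i,z_i,v)$ from $u$, with length $|\omega|=i$ and end node $v=v(\omega)$. Its probability under $\tilde\mu$ is $\kappa(\omega)\prod_j\tilde\mu(z_j|x_j)$, where $\kappa(\omega)$ is the product of the action and transition probabilities. We apply notions defined for paths to the path of $\omega$.

Let $F(\omega)=\{\mu:d_\omega(\mu,q)>L^{28}\}$ be the set of tables that are far from the center. Stop at the first history that has $\lambda(F(\omega))\ge L^{-4}$ or is terminal. Let $\Omega$ be the set of stopped histories, and let $\Omega'$ be the set of their nonempty prefixes, including themselves. For $I\subseteq[|\omega|]$, put
$$b_{\omega,I}=\kappa(\omega)\prod_{j\notin I}\tilde q(z_j|x_j),\qquad\phi_{\omega,I}(\mu)=\prod_{j\in I}(\tilde\mu-\tilde q)(z_j|x_j),\qquad\chi_\omega=\sum_{|I|=k,\ |\omega|\in I}b_{\omega,I}\,\phi_{\omega,I}.$$
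Write each reward factor as $\tilde q+(\tilde\mu-\tilde q)$, going forward in time. In each term, cease expanding at the stopped history or once $k$ differences have been chosen. Summing over the continuations of each history gives
$$N_u(\Delta)\le\sum_{\omega\in\Omega'}N_{v(\omega)}(\Delta\chi_\omega)+\sum_{\omega\in\Omega}\ \sum_{|I|<k}b_{\omega,I}\,N_{v(\omega)}(\Delta\phi_{\omega,I}). \tag{8}$$

For fixed $I$, let $\Pr_I$ be the law obtained by running $\pi$ on invented rewards. These are uniform on the $Z+1$ symbols at steps in $I$ and drawn from $\tilde q$ elsewhere. This defines a blind policy, and $b_{\omega,I}=(Z+1)^{|I|}\Pr_I[\omega]$. Hence
$$\sum_{\omega\in\Omega'}\ \sum_{|I|\le k}b_{\omega,I}\le\Gamma:=H(H+1)^k(Z+1)^k=e^{O(L^3)}. \tag{9}$$

*Step 3: terms of degree $k$.* Fix $\mu$ and a complex $t$ with $|t|=2$. At an arm $x$, put $m=(\tilde\mu+\tilde q)/2$ and $y=(\tilde\mu-\tilde q)/(\tilde\mu+\tilde q)$, ignoring symbols with $m=0$. Then $\sum_zmy^2\le d_x(\tilde\mu,\tilde q)=\rho\,d_x(\mu,q)$. By (3),
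$$\sum_z|\tilde q+t(\tilde\mu-\tilde q)|=\sum_zm\,|1+(2t-1)y|\le e^{13\rho\,d_x(\mu,q)}.$$
Summing out the steps from last to first shows that, for each length $i$,
$$\sum_{|\omega|=i}\kappa(\omega)\,e^{-13\rho\,d_\omega(\mu,q)}\prod_j\big|\tilde q+t(\tilde\mu-\tilde q)\big|(z_j|x_j)\le1 .$$
When $\mu\notin F(\omega)$, the exponential is at least $e^{-13}$.

Let $\omega^-$ be $\omega$ without its last step. Then $\chi_\omega(\mu)$ is the product of $\kappa(\omega)$, the last difference, and the coefficient of $t^{k-1}$ in $\prod_{j<|\omega|}(\tilde q+t(\tilde\mu-\tilde q))(z_j|x_j)$. The last difference has $\ell_1$ norm at most $2$. Cauchy's formula on $|t|=2$ therefore gives
$$\sum_{\omega\in\Omega'}|\chi_\omega(\mu)|\,\mathbf 1\{\mu\notin F(\omega^-)\}\le2He^{13}2^{1-k}. \tag{10}$$

For $\omega\in\Omega'$ we have $\lambda(F(\omega^-))<L^{-4}$. Let $g_\omega$ equal $e^{-L^4}$ on $F(\omega^-)$ and $1$ elsewhere, and let $1/\theta'=1/\theta-1$. Since $\theta'L^4\le1$,
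$$\|1/g_\omega\|_{\theta'}\le\big(1+L^{-4}(e^{\theta'L^4}-1)\big)^{1/\theta'}\le e^2 .$$
Hölder's inequality gives $\|\chi_\omega\|_\theta\le e^2\,\mathbb E_\lambda[|\chi_\omega|g_\omega]$. Using (9), (10) and $|\phi_{\omega,I}|\le1$, we obtain
$$\sum_{\omega\in\Omega'}\|\chi_\omega\|_\theta\le e^2\big(2He^{13}2^{1-k}+\Gamma e^{-L^4}\big)\le1/4. \tag{11}$$

*Step 4: terms of lower degree.* Draw a library. Consider a nonterminal $\omega\in\Omega$ and a set $I$ with $|I|<k$. Removing the steps in $I$ leaves at most $k$ contiguous gaps. Each $\mu\in F(\omega)$ is at distance at least $L^{26}-2$ from $q$ on one of them. So on some gap $\sigma$ this holds for a set of tables of measure at least $L^{-6}$. By (7), independent $\mu,\mu'\sim\lambda$ satisfy $d_\sigma(\mu,\mu')\ge L^{25}$ with probability at least $L^{-7}$.

If $\omega$ is regular, Lemma 8 lets us apply Lemma 9 to the library paths of the splits achieved by $\sigma$. This gives functions $\psi_{\omega,I,i}$ that sum to one over $i$. If $\omega$ is not regular, we use the single function $\psi_{\omega,I,0}=1$. In both cases we bound the corresponding term of (8) by
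$$N_{v(\omega)}(\Delta\phi_{\omega,I})\le\sum_iN_{v(\omega)}(\Delta\phi_{\omega,I}\psi_{\omega,I,i}).$$
Lemma 9, together with Lemma 7 applied to each $\Pr_I$, gives
$$\mathbb E\sum_{\substack{\omega\in\Omega\\ \text{nonterminal}}}\ \sum_{|I|<k}b_{\omega,I}\sum_i\|\phi_{\omega,I}\psi_{\omega,I,i}\|_\theta\le\Gamma\big(e^{-L^4}+e^{-L^5}\big)\le1/4. \tag{12}$$

*Step 5: applying the induction hypothesis.* For terminal histories in the second sum of (8), use $N_v=T_{v,r}$. Apply the induction hypothesis to all other terms, and take the expectation over the library. By (11) and (12), the terms involving $\Phi$ total at most $2^{-r-1}\Phi(\Delta)$. It remains to bound the terms involving $T_{v,r}$.

For a chain $c$ from $u$ to a node $v$ with at most $2k+1$ goals, put
$$X_c=\sum_zT_{v,r}\big(\mu\mapsto\Delta(\mu)\mu^{\xi_c}(z)\big),$$
where $z$ ranges over reward sequences. If $\phi(\mu)$ is the mean under $\mu^{\xi_c}$ of a statistic with values in $[-1,1]$, then $T_{v,r}(\Delta\phi)\le X_c$. Moreover, a longer chain can be cut after at most $2k+1$ goals in at most $2k+2$ ways. Therefore
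$$\mathbb E\sum_c\beta(c)X_c\le(2k+2)\,T_{u,r+1}(\Delta). \tag{13}$$

Each $\phi_{\omega,I}$ with $|I|\le k$ is such a mean. Its chain has pulls at the steps in $I$ and moves across the gaps. The statistic is the product over these pulls of $\rho\,(\mathbf 1\{z=z_j\}-q(z_j|x_j))$, read as zero when $z_j=\bot$.

Each $\phi_{\omega,I}\psi_{\omega,I,i}$ with $i\ge1$ is also such a mean. Replace the move across $\sigma$ by a move, the relevant split and another move, and multiply the statistic by the indicator that defines $\psi_{\omega,I,i}$. Empty moves are omitted. In all cases the chain has at most $2k+1$ goals and ends at $v(\omega)$, and $\omega$ achieves all of its goals.

Let $X(\omega)$ be the sum of $X_c$ over all chains from $u$ with these three properties. Expand $\chi_\omega$ and $\psi_{\omega,I,0}$ by the triangle inequality. The terms involving $T_{v,r}$ then total at most
$$e^{rL^4}(2n+1)\sum_{\omega\in\Omega'}\ \sum_{|I|\le k}b_{\omega,I}X(\omega)\le e^{rL^4}(2n+1)\,\Gamma\sum_c\beta(c)X_c .$$
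The inequality holds because, under $\Pr_I$, all goals of $c$ are achieved with probability at most $\beta(c)$. By (13), the expectation of the right side is at most $e^{(r+1)L^4}T_{u,r+1}(\Delta)$. This completes the induction. ∎

*Proof of Proposition 5.* Apply Lemma 10 at the root with $r=L^{C_0-3}$, so that $r(2k+1)\le L^{C_0}$. By (1), each term of $T_{\mathrm{root},r}(\Delta)$ is at most $\|\Delta^{\pi_c}\|_1\le12\eta$. Also $\Phi(\Delta)\le2n^{1/\theta}\le2e^{L^{16}}$. For $C_0\ge20$ we get
$$N^\rho(\Delta)\le2^{1-r}e^{L^{16}}+12\eta\exp\big(O(L^{C_0+3})\big)\le\exp(-L^{C_0-4}).$$
We have $\rho=(35/36)^j$ with $j=O(\log L)$, so $c_0^{\,j}\ge L^{-C_1}$ for an absolute constant $C_1$. Applying Lemma 6 a total of $j$ times gives
$$\max_\pi\|\Delta^\pi\|_1=N^1(\Delta)\le2n\exp(-L^{C_0-4-C_1}).$$
This is at most $e^{-L^7}$ once $C_0\ge\max(20,C_1+12)$. ∎

## 5 Conclusion

We showed that reward-mixing MDPs can be learned from a number of episodes that is quasi-polynomial in the problem size, $1/\varepsilon$ and $1/w$. For balanced mixtures at inverse-polynomial accuracy, this replaces the exponential dependence on the number of contexts by a quasi-polynomial one, and no polynomial bound is possible.

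The power of the logarithm is not tight: our lower bound has power two and our upper bound has a much larger one. Our proof also needs the lower bound on the weights, which ensures that every table of an accurate model is covered. It gives no improvement when $w$ or $\varepsilon$ is exponentially small in $M$, where the gap between the two bounds of Kwon et al. (2023) remains. We conjecture that $(SAHMZ/\varepsilon)^{O(\log(MH/\varepsilon))}$ episodes suffice for arbitrary weights.

## A Proof of Theorem 1

Choose a secret sequence $a^\star\in[A]^d$ uniformly at random. The context is a uniform $b\in\{0,1\}^d$. At step $h\le d$, action $a_h^\star$ pays $b_h$. At step $d+1$, action $1$ pays the parity of $b$ and action $2$ pays its complement. Every other reward is an independent fair coin.

Given the past, each of the first $d$ rewards is a fair coin. So is the last one, unless the first $d$ actions equal $a^\star$, in which case the player can earn $1$. A $1/4$-optimal policy must therefore play $a^\star$ with probability at least $1/2$.

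Run the learner for $N$ episodes and its output policy for one more. Until $a^\star$ is first played in full, all observations can be coupled with those of an environment that pays only fair coins. So $a^\star$ is played with probability at most $(N+1)/A^d$. For a successful learner this probability is at least $1/4$, which gives the bound. ∎

## B Proof of Lemma 2

We follow the approach of Jin et al. (2020) and use one standard result. In a tabular episodic MDP with a known reward function in $[0,1]$, an $\eta'$-optimal policy can be found with probability $1-\delta'$ from $\mathrm{poly}(S,A,H,1/\eta',1/\delta')$ episodes. This follows, for example, from the regret bound of Azar et al. (2017) by returning a uniformly chosen iterate.

Let $\eta'=\eta/(4SAH)$, and let $m(x)$ be the largest probability with which a policy visits the arm $x$. A blind policy attains it, since rewards do not affect transitions. For each $x$, ignore the true rewards and apply the result above with the indicator of $x$ as the reward. Run the resulting policy $\mathrm{poly}(e^L/\eta)$ times. Let $\hat p(\cdot|x)$ be the empirical transition law, chosen arbitrarily if $x$ is never visited.

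If $m(x)>2\eta'$, the learned policy visits $x$ with probability at least $\eta'$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ all such arms satisfy $\|\hat p(\cdot|x)-p(\cdot|x)\|_1\le\eta'$. Replacing the transitions one step at a time changes the trajectory law of any policy by at most
$$\sum_xm(x)\,\|\hat p(\cdot|x)-p(\cdot|x)\|_1\le4SAH\eta'=\eta .\qquad∎$$
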